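# Counting and searching the distinct interfaces in rigid protein-protein docking

Claude

*Autonomous unpublished manuscript*

Exhaustive docking of two proteins of radius $R$ produces on the order of $R^6$ decoys, and negative design turns each decoy into an inequality. We ask how many of the decoys differ at the interface. We consider rigid proteins whose particles, together with the range of their interactions, lie within a distance $\rho$ of a convex core, and poses in which the two cores do not interpenetrate. For every pair of cores we determine, up to an absolute constant, the size of the smallest list of poses that reproduces every interface to within $\varepsilon\le\rho/2$. The size is at most of order $R^{7/2}\rho^{5/2}/\varepsilon^6$, and two balls attain this bound. For a short-ranged Lipschitz pair potential, and $\varepsilon$ below the particle spacing, we give a fast Fourier transform algorithm that generates and scores such a list with an error proportional to $\varepsilon$ per contact. After preprocessing of each protein, its expected running time is within a polylogarithmic factor of the optimal list size. At fixed $\rho$ and $\varepsilon$, compact proteins of $n$ particles are therefore docked exhaustively in about $n^{7/6}$ operations instead of $n^2$. The results are asymptotic, and the algorithm has not been implemented.

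## INTRODUCTION

A docking potential can be learned by requiring that the native complex score better than every alternative. Ravikant and Elber [1] carried out this program with exhaustive sampling. Their error analysis ties the rotational step to the radius of the protein and leads to about $10^{10}$ decoys per complex. They observed that many decoys give nearly the same inequality, and they grouped the decoys into balls of a fixed metric on the six-dimensional space of rigid motions.

Their observation raises a question. How many different inequalities does one complex actually supply, and can they be produced without visiting the redundant ones?

The usual count is as follows. If every atom of the ligand must be placed to within $\varepsilon$, there are $(R/\varepsilon)^3$ rotations and $(R/\varepsilon)^3$ translations. Translational fast Fourier transforms (FFT) [2–4] score these poses at logarithmic cost each. Excluding poses that are far apart or deeply overlapping removes one dimension, and leaves order $R^5$ poses for two balls. Five-dimensional transforms [5] likewise produce order $R^5$ scores for each distance between the centers. We know of no exhaustive method with guaranteed accuracy and an exponent below five.

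In the present paper we show that for nearly convex proteins the exponent is $7/2$.

### General consideration for counting interfaces

A short-ranged energy sees only the interface. Consider two balls of radius $R$ with interacting shells of thickness $\rho$. They meet in a patch of radius about $\sqrt{R\rho}$. If the ligand is rolled or twisted about this patch by an angle $\varepsilon/\sqrt{R\rho}$, its far side moves by much more than $\varepsilon$, but the contacts hardly change. This suggests $(\sqrt{R\rho}/\varepsilon)^3$ rotations. Each has $R^2\rho/\varepsilon^3$ translations that keep the balls in contact, and the product is $R^{7/2}\rho^{5/2}/\varepsilon^6$.

This estimate is only a guide, and three difficulties stand between it and a theorem.

First, other shapes have longer interfaces. A cylinder lying on a flat face touches it along its whole length, so no single coarse grid of rotations works. The resolution must depend on the pose and on the axis of rotation.

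Second, we must show that no mixture of faces, ridges and curved regions has more interfaces than a ball.

Third, an interface may contain a number of contacts that grows as a power of $R$. Scoring the poses one at a time would lose much of the gain, so the list must be arranged in regular grids suited to the FFT.

We address all three by covering each surface with thin boxes, which we call plates, and docking one pair of plates at a time.

The paper is organized as follows. We first define the energy and the meaning of a distinct interface. Second, we construct the plates. Third, we describe the algorithm. We then state the results and prove the upper bounds. The appendices contain the error analysis, the main geometric estimate and the lower bounds.

## FUNCTIONAL FORM OF THE ENERGY AND THE SET OF POSES

A pose is a rigid motion $\tau y=uy+t$ of the ligand. Its score is

$$U(\tau)=\sum_{x,y} g_{xy}(|x-\tau y|). \tag{1}$$

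Here $x$ runs over the particles of the receptor and $y$ over those of the ligand. The function $g_{xy}$ depends only on the two particle types, and the number of types is fixed. It has Lipschitz constant at most $\lambda$ and vanishes at distances $r\ge r_c$. The contact and van der Waals terms of Ref. 1 have this form. Particles of the same protein are at least $r_0$ apart.

### Cores and interfaces

The receptor has a *core* $K$, a nonempty compact convex set such that every particle is within $\rho-r_c$ of $K$. The ligand has a core $K'$ with the same property. Primes refer to the ligand throughout.

The core models the solid interior of the protein, and $\rho$ accounts for surface roughness and the interaction range. Every protein has such a description, since a core may be a single point if $\rho$ is large enough.

**From now on $\rho$ is the unit of length.** Let $\mathbb B$ be the unit ball and write $K_r=K+r\mathbb B$. We assume that $K_2$ and $K_2'$ fit in balls of radii $R\ge R'$, and that $0<\varepsilon\le 1/2$.

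**Definition.** A pose $\tau$ is *touching* if some plane weakly separates $K$ from $\tau K'$ and $K_2\cap\tau K_2'\ne\emptyset$. Its *interface* is

$$I(\tau)=K_4\cap\tau K'_4 .$$

A pose $\sigma$ *represents* $\tau$ if $|\sigma\tau^{-1}x-x|\le\varepsilon$ for all $x\in I(\tau)$. We denote by $N(\varepsilon)$ the smallest size of a list of poses that represents every touching pose.

Any other pose either has interpenetrating cores, which we regard as a steric clash, or has score zero. Representation bounds the largest displacement in the interface, so it is a stricter test than the root mean square displacement there.

Let $m(\tau)$ be the number of receptor-ligand pairs within distance $r_c+\varepsilon$ at the pose $\tau$. The following lemma is proved in Appendix A.

**Lemma 1.** *If $\sigma$ represents a touching pose $\tau$, then*

$$K_3\cap\sigma K_3'\subset I(\tau),\qquad |U(\sigma)-U(\tau)|\le\lambda\varepsilon\, m(\tau).$$

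We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The support function of a set $X$ is $h_X(v)=\max_{x\in X}\langle x,v\rangle$. "Symmetric" means symmetric about the origin.

## COVERING A PROTEIN BY PLATES

We fix a convex polyhedron $A$ with $O(R)$ faces such that $K_1\subset A\subset K_2$. It exists by Dudley's approximation theorem [6]. We count $A$ and $A'$ as part of the input.

The construction below is a version of the economic cap covering of convex geometry [7,8]. It is closest to the width-based covering of Arya, da Fonseca and Mount [9], and Lemma 2 follows their argument. What docking needs in addition is the bound on the total length of the plates in Lemma 3.

### Caps and their ellipsoids

For a unit vector $n$, the *$n$-depth* of $x\in A$ is $h_A(n)-\langle x,n\rangle$. Let $\mathrm{cap}(n,d)$ be the set of points of $A$ with $n$-depth at most $d$. Every point of $K$ has depth at least 1.

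By John's theorem [10], the largest ellipsoid $p+E$ in $\mathrm{cap}(n,\frac12)$, with $E$ symmetric, satisfies

$$p+E\subset \mathrm{cap}(n,\tfrac12)\subset p+3E .$$

Let $a\ge b\ge c$ be the semi-axes of $E$. Then

$$\tfrac1{18}\mathbb B\subset E,\qquad c\le h_E(n)\le\tfrac14,\qquad \mathrm{cap}(n,d)\subset p+12dE\quad(d\ge\tfrac12). \tag{2}$$

To see this, let $x_0\in A$ have depth zero. It lies within 2 of the center of a unit ball contained in $A$. Shrinking that ball toward $x_0$ by a factor 6 puts it in the cap, which gives the first inclusion. The bound on $h_E(n)$ holds because the cap has width $1/2$. Finally, by convexity, $\mathrm{cap}(n,d)$ lies in the dilation of $\mathrm{cap}(n,\frac12)$ about $x_0$ by the factor $2d$. This dilation lies in $p+3(4d-1)E$.

### Selection of plates

Take a $(1/R)$-net of $O(R^2)$ unit vectors. From it select a maximal family $n_i$ for which the half-size ellipsoids

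$$H_i=p_i+\tfrac12E_i$$

are pairwise disjoint. The *plate* $P_i=p_i+P_i^0$ is the box with the axes of $E_i$ and half-sides $2000(a_i,b_i,c_i)$. In particular $\mathbb B\subset P_i^0$.

**Lemma 2.** *For every unit vector $\nu$ there is a plate $P_i$ such that $h_{P_i^0}(\nu)\le 7000$ and*

$$\{x\in K_4:\ \langle x,\nu\rangle\ge h_K(\nu)-4\}+\mathbb B\subset P_i .$$

*Proof.* Choose $n$ in the net with $|n-\nu|\le1/R$, and let $p+E$ be its ellipsoid. By maximality, $p+\frac12E$ meets some $H_i$ at a point $z$.

Both $z+\frac12E$ and $z+\frac12E_i$ lie in $A$, and $z$ has depth at most $1/2$ for both $n$ and $n_i$. Hence $h_{E_i}(n)\le1$ and $h_E(n_i)\le1$. Since $E_i\subset R\mathbb B$, we get $h_{E_i}(\nu)\le2$. The box $P_i^0$ lies in $2000\sqrt3\,E_i$, which proves the first assertion.

A point $x$ of the displayed set is within 4 of some $k\in K$. This $k$ has $\nu$-depth at most 10, and so $n$-depth at most 12. By Eq. (2), $k\in z+145E$, so its $n_i$-depth is at most 146. Applying Eq. (2) again gives $k\in p_i+1752E_i$. Therefore $x+\mathbb B\subset k+5\mathbb B\subset p_i+1842E_i$. ∎

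Two numbers summarize the shape of the protein, the total area and the total length of its plates (up to constant factors):

$$S=\sum_i a_ib_i,\qquad W=\sum_i a_i. \tag{3}$$

**Lemma 3.** *We have $S\asymp\operatorname{area}(\partial A)\lesssim R^2$ and $W\lesssim\sqrt{RS}\lesssim R^{3/2}$. The number of plates is $O(R\log R)$.*

The proof is in Appendix B.

## ALGORITHM FOR EXHAUSTIVE DOCKING

Computing all translations for one rotation by FFT goes back to Katchalski-Katzir *et al.* [2]. PIPER [4] extended it to pair potentials with many particle types, and F²Dock [11] replaced the uniform grid by nonequispaced transforms. These programs use one set of rotations for the whole ligand. PatchDock [12] matches local surface patches, but it is not exhaustive. The kinematics of rolling is well known in robotics [13].

Our algorithm keeps the FFT, applies it to pairs of plates, and gives each pair its own set of rotations. We need three elementary facts. The third is an inequality of Rogers-Shephard type [14].

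**Lemma 4.**

*(a) Let $n,\mu$ be unit vectors with $\langle\mu,n\rangle\ge0$, and let $\eta$ be the component of $\mu$ perpendicular to $n$. The rotation $T$ of least angle that takes $n$ to $\mu$ satisfies*

$$|Tx-x|\le\sqrt2\,\big(|\langle x,\eta\rangle|+|\eta|\,|\langle x,n\rangle|\big).$$

*(b) Let $X,Y$ be symmetric convex bodies containing $r\mathbb B$. Suppose a rotation $w$ moves each point of $X\cap Y$ by at most $M$. Then $X\cap Y\subset(1+M/r)(X\cap wY)$. If $M\le r/2$, then also $X\cap wY\subset2(X\cap Y)$.*

*(c) For symmetric convex bodies in $\mathbb R^3$,*

$$\operatorname{vol}(X+Y)\operatorname{vol}(X\cap Y)\le64\operatorname{vol}X\operatorname{vol}Y .$$

*Proof.* (a) We may assume $\eta\neq0$. If $\theta$ is the angle of $T$, the displacement of $x$ is $2\sin(\theta/2)\le\sqrt2|\eta|$ times its distance from the axis. That distance is at most $|\langle x,\eta\rangle|/|\eta|+|\langle x,n\rangle|$.

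(b) Note that $|w^{-1}x-x|=|wx-x|$. For $x\in X\cap Y$ this gives $w^{-1}x\in(1+M/r)Y$, which is the first assertion. Now let $x\in X\cap wY$, and let $s$ be least with $x\in s(X\cap Y)$. Then $x\in w^{-1}x+sM\mathbb B\subset(1+s/2)Y$. Hence $s\le1+s/2$.

(c) If $x\in\frac12(X+Y)$, then $X\cap(x+Y)$ contains a translate of $\frac12(X\cap Y)$. Integrate over such $x$ and use $\int\operatorname{vol}(X\cap(x+Y))\,dx=\operatorname{vol}X\operatorname{vol}Y$. ∎

### Rotations for a pair of plates

Let $P=p+P^0$ be a plate of the receptor and $Q=q+Q^0$ a plate of the ligand. Their ellipsoids have semi-axes $(a,b,c)$ and $(a',b',c')$. Call a rotation $u$ *flush* if $h_{P^0}(\nu)\le7000$ and $h_{uQ^0}(\nu)\le7000$ for some unit vector $\nu$.

**Lemma 5.** *One can list rotations $\tilde u$, in constant time each, with the following properties.*

*(i) For every flush $u$, some $\tilde u$ satisfies $|\tilde uu^{-1}v-v|\le\varepsilon/4$ for all $v\in P^0\cap uQ^0$.*

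*(ii)* $\displaystyle\sum_{\tilde u}\operatorname{vol}(P^0+\tilde uQ^0)\lesssim\varepsilon^{-3}\,\frac{ab\,a'b'}{\min(b,b')}.$

*Proof.* Choose frames in which both boxes are axis-parallel, with the short side along $e_3$. We perform the construction twice, the second time with the ligand frame turned by $\pi$ about $e_1$. Both boxes contain $\mathbb B$, so a bounded displacement can always be absorbed by dilating them by a constant.

*The twist.* Let $Z_\phi$ be the rotation by $\phi$ about $e_3$, and put $D(\phi)=P^0\cap Z_\phi Q^0$. Starting from $\phi_0=0$, define

$$D_k=D(\phi_k),\qquad \ell_k=\max_{x\in D_k}|x|,\qquad \phi_{k+1}=\phi_k+\frac1{2\ell_k},$$

and stop on passing $2\pi$. Then $\sum_k1/\ell_k\le4\pi+1$. By Lemma 4(b), $D(\phi)\subset2D_k$ for $\phi_k\le\phi\le\phi_{k+1}$.

The set $D_k$ is a prism of height $\asymp1$. Its base contains a centered disc of radius $\gtrsim\min(b,b')$ and a point at distance $\gtrsim\ell_k$ from the center. Therefore

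$$\operatorname{vol}D_k\gtrsim\ell_k\min(b,b'). \tag{4}$$

*The tilts.* Let $u$ be flush with direction $\nu$. By choosing the sign of $\nu$ and one of the two ligand frames, we may assume that $\nu$ and $u^{-1}\nu$ have nonnegative third components. Let $T$ and $T'$ be the rotations of least angle that take $e_3$ to these two vectors. Then

$$u=TZ_\phi T'^{-1}$$

for some $\phi$, say in $[\phi_k,\phi_{k+1}]$. By Lemma 4(a), $T$ moves the points of $P^0$ by $O(1)$, and $T'$ moves the points of $Q^0$ by $O(1)$.

Put $w=uZ_{\phi_k}^{-1}$. For $x\in D_k$, the point $y=Z_{\phi_k}^{-1}x$ lies in $Q^0$ and has $|y|\le\ell_k$. Thus

$$wx=TZ_\phi T'^{-1}y=T\big(Z_\phi y+O(1)\big)=T\big(x+O(1)\big)=x+O(1). \tag{5}$$

Next let $v=uy\in P^0$ with $y\in Q^0$. From $T^{-1}v=Z_\phi T'^{-1}y$ we get $v=Z_\phi y+O(1)$. Hence $v$ lies in a constant dilate of $D(\phi)$, and so

$$P^0\cap uQ^0\subset C\,D_k. \tag{6}$$

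*The refinement.* For matrices, use the norm $\|M\|_k=\max_{x\in D_k}|Mx|$. It dominates the operator norm. Write $w=e^\Omega$, with $\Omega$ skew-symmetric and rotation angle at most $\pi$. Since $|\Omega x|\le\frac\pi2|wx-x|$, Eq. (5) gives $\|\Omega\|_k\le C_1$ for an absolute constant $C_1$.

The skew-symmetric matrices form a three-dimensional space. For a small constant $c_1$, the ball of radius $C_1$ therefore has a $c_1\varepsilon$-net of $O(\varepsilon^{-3})$ points $\tilde\Omega$, each with $\|\tilde\Omega\|_k\le2C_1$. A lattice adapted to the John ellipsoid of the norm provides one. We list the rotations $\tilde u=e^{\tilde\Omega}Z_{\phi_k}$ for all $k$ and all $\tilde\Omega$.

We have

$$e^\Omega-e^{\tilde\Omega}=\int_0^1e^{s\Omega}(\Omega-\tilde\Omega)e^{(1-s)\tilde\Omega}\,ds,$$

and $e^{(1-s)\tilde\Omega}$ moves the points of $D_k$ by at most $2C_1$. Hence

$$\|w-e^{\tilde\Omega}\|_k\le(1+2C_1)\|\Omega-\tilde\Omega\|_k .$$

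For $v\in P^0\cap uQ^0$, Eqs. (5) and (6) place $w^{-1}v$ in a constant dilate of $D_k$. Since $\tilde uu^{-1}v-v=(e^{\tilde\Omega}-w)w^{-1}v$, property (i) follows when $c_1$ is small enough.

By Lemma 4(b), $D_k$ lies in a constant dilate of $P^0\cap\tilde uQ^0$. Lemma 4(c) and Eq. (4) then give

$$\operatorname{vol}(P^0+\tilde uQ^0)\lesssim\frac{ab\,a'b'}{\ell_k\min(b,b')}.$$

Summing over the net and over $k$ proves (ii). ∎

### Algorithm description

A transform on two plates ignores the rest of the proteins, and so could miss a clash elsewhere. Step 3.4 prevents this by discarding a pose unless all its interactions are inside the two plates.

For this step we use a result of Eppstein [15]. Given the Dobkin-Kirkpatrick hierarchies of two convex polyhedra in $\mathbb R^3$ with $O(R)$ faces, a linear program over their intersection can be solved in expected time $O(\log^3R)$. A rigid motion does not change the hierarchy, and it is applied only to the faces that a query inspects.

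**Algorithm for docking by plates**

1: **Input:** the particles, the polyhedra $A$ and $A'$, the potential and $\varepsilon$.

2: For each protein, compute the plates, the particles in each plate, and the hierarchy of its polyhedron.

3: **For** each pair of plates $P,Q$ and each rotation $\tilde u$ of Lemma 5:

- 3.1 Enclose $P^0+\tilde uQ^0$ in a symmetric rectangular box $G$ of comparable volume, using John's theorem. Let $\Lambda$ be the cubic lattice of spacing $\varepsilon/2$ aligned with $G$.
- 3.2 Round to $\Lambda$ the vectors $x-p$ for the particles $x\in P$, and the vectors $\tilde u(y-q)$ for the particles $y\in Q$.
- 3.3 Consider the poses $\sigma y=\tilde u(y-q)+p+s$ with $s\in\Lambda\cap2G$. Compute by FFT the sum $\tilde U(\sigma)$ of Eq. (1) over the rounded particles, for all these poses at once.
- 3.4 Retain $\sigma$ if $A\cap\sigma A'\subset P\cap\sigma Q$. This test takes twelve linear programs.

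4: **Output:** the retained poses and their scores $\tilde U$.

Running times count operations on real numbers. Rounding, elementary functions and algebraic problems of constant size have unit cost.

## RESULTS

### The number of distinct interfaces

**Theorem 1.** *For any two convex cores and any $0<\varepsilon\le1/2$,*

$$N(\varepsilon)\asymp\frac{SW'+S'W}{\varepsilon^6}. \tag{7}$$

*Consequently, with the unit of length restored,*

$$N(\varepsilon)\lesssim\frac{R^2\,R'^{\,3/2}\,\rho^{5/2}}{\varepsilon^6}. \tag{8}$$

*Equation (8) holds with $\asymp$ when $K_2$ and $K_2'$ are balls of radii $R$ and $R'$.*

In words, the number of distinct interfaces is the surface area of one protein times the total plate length of the other, symmetrized over the two proteins.

*Proof.* For every pair of plates,

$$\frac{ab\,a'b'}{\min(b,b')}\asymp ab\,a'+a'b'a .$$

By Lemma 5(ii), step 3.3 therefore generates $O(\varepsilon^{-6}(SW'+S'W))$ poses in total. We show that the retained poses represent every touching pose $\tau y=uy+t$.

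Let $\nu$ be the unit normal of a separating plane, pointing toward the ligand. Every $x\in I(\tau)$ is within 4 of $\tau K'$, so $\langle x,\nu\rangle\ge h_K(\nu)-4$. The corresponding statement holds for the ligand with the direction $-u^{-1}\nu$. Lemma 2 gives plates $P,Q$ for which $u$ is flush and

$$I(\tau)+\mathbb B\subset P\cap\tau Q. \tag{9}$$

Take $\tilde u$ from Lemma 5(i). Fix $z\in I(\tau)$ and put $y=\tau^{-1}z$. The vector $(z-p)-\tilde u(y-q)$ lies in $G$. Its nearest lattice point $s$ lies in $2G$ and defines a pose $\sigma$ with $|\sigma y-z|\le\varepsilon/2$.

For $x\in I(\tau)$ we have $x-z\in2(P^0\cap uQ^0)$. Hence

$$|\sigma\tau^{-1}x-x|\le|(\tilde uu^{-1}-1)(x-z)|+|\sigma y-z|\le\varepsilon ,$$

so $\sigma$ represents $\tau$.

By Lemma 1, any $x\in A\cap\sigma A'$ belongs to $I(\tau)$, and therefore $|\sigma^{-1}x-\tau^{-1}x|\le\varepsilon$. Equation (9) gives $x\in P\cap\sigma Q$, so $\sigma$ is retained. This proves the upper bound in Eq. (7). The lower bound is proved in Appendix C.

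Equation (8) follows from Lemma 3 and $R\ge R'$. If $K_2$ is a ball of radius $R$, every cap has diameter $O(\sqrt R)$ and $S\asymp R^2$. Thus $W\ge S/\max_ib_i\gtrsim R^{3/2}$. The same holds for the ligand, which proves the last assertion. ∎

### Running time and accuracy

**Theorem 2.** *Assume the model of Eq. (1), with cores as above and $\varepsilon\le\min(r_0,1/2)$. After preprocessing of expected cost $O(\varepsilon^{-3}R^3\log R)$ per protein, the algorithm runs in expected time*

$$O\big(N(\varepsilon)\log^3(R/\varepsilon)\big).$$

*It returns $O(N(\varepsilon))$ poses with the following properties.*

*(i) Every returned pose satisfies $|\tilde U(\sigma)-U(\sigma)|\le\lambda\varepsilon\,m(\sigma)$.*

*(ii) Every touching pose $\tau$ is represented by a returned pose $\sigma$, and $|U(\sigma)-U(\tau)|\le\lambda\varepsilon\,m(\tau)$.*

*Proof.* Property (ii) follows from the preceding proof and Lemma 1.

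For (i), suppose $|x-\sigma y|\le r_c$. Then both $x$ and $\sigma y$ lie in $K_1\cap\sigma K_1'\subset A\cap\sigma A'$. Since $\sigma$ was retained, $x\in P$ and $y\in Q$. Thus no interacting pair is omitted. Rounding changes each distance by less than $\varepsilon$, and it can change a term of Eq. (1) only if the true distance is at most $r_c+\varepsilon$. This proves (i).

Put $M=\operatorname{vol}(G)/\varepsilon^3$. Since $\varepsilon\le r_0$, the two plates contain $O(M)$ particles. For each pair of types, step 3.3 convolves two occupancy arrays with a sampled kernel. All three arrays are supported in a constant dilate of $G$, so the cost is $O(M\log M)$. Step 3.4 costs $O(M\log^3R)$ in expectation. By Lemma 5(ii) and Theorem 1, the sum of all the values of $M$ is $O(N(\varepsilon))$.

In step 2, each of the $O(R^2)$ caps has $O(R)$ faces. Its John ellipsoid is found in expected linear time [16], and it is tested against $O(R\log R)$ selected ellipsoids. Sorting the $O(R^3/\varepsilon^3)$ particles into unit cells lets us list the contents of all plates in further time $O(S/\varepsilon^3)$. The hierarchy costs $O(R\log R)$. ∎

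At fixed $\rho$ and $\varepsilon$, two compact proteins of $n\asymp R^3$ particles are docked in expected time $O(n^{7/6}\log^3n)$, including preprocessing. The translational FFT takes order $n^2\log n$. If the cores are points and $\rho\asymp R$, Eq. (8) returns to the usual count $(R/\varepsilon)^6$.

### Recovery of native contacts

The exponent $7/2$ does not come from a strict definition of representation. It is already needed to recover a small fraction of the contacts.

**Theorem 3.** *Let each protein be a maximal 1-separated subset of the ball $R\mathbb B$, and call a pair at distance at most 6 a contact. Consider the poses with $2R+1\le|t|\le2R+2$, in which no two particles are closer than 1. Let $0<\gamma\le1$ and $R\ge C/\gamma^2$, where $C$ is a large absolute constant. Suppose that for each such pose a list contains a member that retains a fraction $\gamma$ of its contacts. Then the list has $\gtrsim\gamma^6R^{7/2}$ members.*

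In this theorem the unit of length is the particle spacing. The proof is in Appendix C.

## DISCUSSIONS

The list of poses depends on the cores and on $\varepsilon$, but not on the parameters of the potential. One list therefore serves every round of negative design. By Lemma 1, the inequality for a listed decoy implies the inequality for every decoy that it represents, with the margin reduced by at most $\lambda\varepsilon$ per nearby pair. In this sense a pair of nearly convex proteins supplies at most order $R^{7/2}$ different inequalities.

The groups of equivalent decoys are not balls of a fixed metric. They are long in the rolling directions, and their shape changes from pose to pose. The distance to the native structure, which weights the slack variables in Ref. 1, need not be constant on a group. Our statement concerns the scores only.

The results have limitations.

- The lower bounds apply to methods that list the interfaces. They do not exclude a faster method that finds only the best pose.
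- Untruncated electrostatics is not covered, and deep clefts must be absorbed into $\rho$.
- The constants in the proofs are large. For a typical single-domain protein $R/\rho$ is small, and we claim no practical speedup there.

The gain over the translational FFT grows as $(R/\rho)^{5/2}$, up to logarithms. Large compact assemblies are therefore the natural place to test the method.

## APPENDIX A: ERROR ANALYSIS

*Proof of Lemma 1.* For any $x\in I(\tau)$,

$$|\operatorname{dist}(x,\sigma K')-\operatorname{dist}(x,\tau K')|\le\varepsilon, \tag{A1}$$

because $\operatorname{dist}(x,\tau K')=\operatorname{dist}(\sigma\tau^{-1}x,\sigma K')$.

Put $J=K_3\cap\sigma K_3'$. By Eq. (A1), $J$ contains $K_2\cap\tau K_2'$, which is a nonempty subset of the interior of $I(\tau)$. If the convex set $J$ were not contained in $I(\tau)$, it would contain a boundary point $x$ of $I(\tau)$. But such an $x$ would be within 3 of $K$ and, by Eq. (A1), within $3+\varepsilon<4$ of $\tau K'$. It would then be an interior point. Hence $J\subset I(\tau)$.

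Suppose a ligand particle $y$ has an interacting partner at $\tau$ or at $\sigma$. In the first case $\tau y\in K_1\cap\tau K_1'\subset I(\tau)$. In the second case $\sigma y\in J\subset I(\tau)$. Applying the definition of representation at that point gives $|\sigma y-\tau y|\le\varepsilon$ in both cases.

Every term of Eq. (1) therefore changes by at most $\lambda\varepsilon$. Only pairs within $r_c+\varepsilon$ at $\tau$ can change at all. ∎

## APPENDIX B: TOTAL LENGTH OF THE PLATES

*Proof of Lemma 3.* We use a standard fact in both two and three dimensions. The part of a convex body within distance $d$ of its boundary has measure at most $d$ times the measure of the boundary.

The sets $H_i$ are disjoint, have volume $\asymp a_ib_i$, and lie within $1/2$ of $\partial A$. Hence $S\lesssim\operatorname{area}(\partial A)$. Conversely, the plates cover $\partial A$ by Lemma 2, and the part of $\partial A$ in $P_i$ has area at most $\operatorname{area}(\partial P_i)\lesssim a_ib_i$. This proves the statement about $S$.

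**Claim.** *For every $\beta\ge1/18$,*

$$\sum_{\beta\le b_i<2\beta}a_i\lesssim R\beta .$$

The same sum is also at most $S/\beta$. Summing $\min(R\beta,S/\beta)$ over dyadic values of $\beta$ gives $W\lesssim\sqrt{RS}$. Since $a_i\ge b_i$, each dyadic class has $O(R)$ members, and there are $O(\log R)$ classes. It remains to prove the claim.

*Proof of claim.* Assign each $E_i$ of the class to a coordinate direction $e$ whose inner product with the long axis of $E_i$ is at least $1/\sqrt3$ in absolute value. Fix $e$.

The planes perpendicular to $e$ that meet $p_i+\frac14E_i$ fill an interval of length $\gtrsim a_i$. Those that meet $A$ fill an interval of length at most $2R$. It is therefore enough to show that one such plane $\Pi$ meets $O(\beta)$ of the sets $p_i+\frac14E_i$.

For each set that it meets, choose $z_i\in\Pi\cap(p_i+\frac14E_i)$, and put

$$F_i=E_i\cap e^\perp,\qquad A_\Pi=A\cap\Pi,\qquad \Gamma_i=\mathrm{cap}(n_i,\tfrac12)\cap\Pi .$$

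Then

$$z_i+\tfrac14F_i\subset H_i\cap\Pi\subset\Gamma_i\subset z_i+4F_i .$$

The sets $z_i+\frac14F_i$ are disjoint. By interlacing of semi-axes, each has area $\gtrsim b_ic_i\gtrsim\beta$. Each also contains a disc of radius $1/72$.

Write $v\in e^\perp$ in the axes of $E_i$. The choice of $e$ gives $v_1^2\le3(v_2^2+v_3^2)$. Hence $F_i\subset2b_i\mathbb B$, and $\Gamma_i$ has diameter at most $32\beta$.

There is a direction in $e^\perp$ with $v_2=0$, and along it the radius of $F_i$ is at most $2c_i\le1/2$. Chords of $\Gamma_i$ in this direction thus have length at most 4. Start at any point of $\Gamma_i$ and move along such a chord, in a sense that does not decrease $\langle\cdot,n_i\rangle$. We can leave $\Gamma_i$ only through the boundary of $A_\Pi$. So all of $\Gamma_i$ is within 4 of $\partial A_\Pi$.

*Each point belongs to $O(1)$ of the sets $\Gamma_i$.* The sets that contain a point $y$ lie in the intersection of $A_\Pi$ with the disc of radius $32\beta$ about $y$. They are within 4 of the boundary of this convex set, whose perimeter is $O(\beta)$. They therefore lie in a region of area $O(\beta)$, while they contain disjoint subsets of area $\gtrsim\beta$.

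*Each $\Gamma_i$ contains the extreme points for an arc of directions of length $\gtrsim1/\beta$.* This is immediate if $\Gamma_i=A_\Pi$. Otherwise $\Gamma_i$ is cut from $A_\Pi$ by a line. Let $\xi_i$ be the unit normal of that line in $\Pi$, pointing into $\Gamma_i$, and let $x_i\in\Gamma_i$ maximize $\langle\cdot,\xi_i\rangle$. The point $x_i$ is at least $1/36$ from the line.

Suppose that a maximizer of $\langle\cdot,\xi\rangle$ over $A_\Pi$ lies outside $\Gamma_i$. The segment from $x_i$ to this maximizer crosses the line at a point $y\in\Gamma_i$, and

$$0\ge\langle x_i-y,\xi\rangle\ge\tfrac1{36}-32\beta\,|\xi-\xi_i| .$$

Thus $|\xi-\xi_i|\gtrsim1/\beta$, as asserted.

By the two italicized statements, the arcs have length $\gtrsim1/\beta$ and cover each direction $O(1)$ times. There are therefore $O(\beta)$ of them. ∎

## APPENDIX C: LOWER BOUNDS

### Arbitrary cores

We put a measure on a family of touching poses, and show that one representative accounts for only $O(\varepsilon^6)$ of it.

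Take a selected ellipsoid $p+E$ of the receptor, with normal $n$, and a selected ellipsoid $p'+E'$ of the ligand, with normal $n'$. For a rotation $u$ define

$$D(u)=E\cap uE',\qquad \ell(u)=\max_{x\in D(u)}|x|,\qquad \mathcal T=\{u:\ h_{D(u)}(n+un')\le\tfrac1{30}\}.$$

A *triple* is $(u,z,z')$ with $u\in\mathcal T$, $z\in p+\frac12E$ and $z'\in p'+\frac12E'$. Its pose $\tau$ has rotation $u$ and satisfies $\tau z'=z$.

We give the triples the measure $\ell(u)\,du\,dz\,dz'$, where $du$ is the uniform probability measure on rotations. We take the union over all pairs of selected ellipsoids. This union is disjoint, because $z$ and $z'$ determine the two ellipsoids.

**Claim 1.** *The pose of a triple is touching, and*

$$z+\tfrac12D(u)\subset K_2\cap\tau K_2',\qquad I(\tau)\subset z+C\,D(u). \tag{C1}$$

*Proof.* The first inclusion follows from $z+\frac12E\subset A$ and $z'+\frac12E'\subset A'$.

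The polar of $E\cap uE'$ is the convex hull of the two polars. We can therefore write $n+un'=v+v'$ with $h_E(v)\le1/30$ and $h_{uE'}(v')\le1/30$. Put

$$\nu=n-v=-(un'-v').$$

By Eq. (2), $|\nu|\le2$. If $k\in K$ has $n$-depth $d$, then $d\ge1$ and $k-z\in(12d+\frac12)E$. Hence

$$\langle k-z,\nu\rangle\le-d+\tfrac12+\tfrac1{30}\big(12d+\tfrac12\big)\le-\tfrac d{12}.$$

In the same way, $\langle\tau k'-z,\nu\rangle\ge d'/12$ for $k'\in K'$ of $n'$-depth $d'$. The cores are thus separated, and $\tau$ is touching.

A point $x\in I(\tau)$ is within 4 of some $k\in K$ and of some $\tau k'\in\tau K'$. For these points $(d+d')/12\le\langle\tau k'-k,\nu\rangle\le16$. By Eq. (2), $x-z$ lies in constant dilates of both $E$ and $uE'$. ∎

**Claim 2.** *The total measure of the triples is $\gtrsim SW'+S'W$.*

*Proof.* It suffices to show, for each pair of ellipsoids, that

$$\int_{\mathcal T}\ell(u)\,du\gtrsim\frac1{\min(b,b')}.$$

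Write $u=Tu_0$, where $u_0n'=-n$ and $T$ is the rotation of least angle that takes $n$ to $\mu=-un'$. The measure $du$ is the product of the uniform measures on the circle of rotations $u_0$ and on the sphere of directions $\mu$.

Fix $u_0$ and put $D_0=D(u_0)$. Consider those $\mu$ with $\langle\mu,n\rangle>0$ whose component $\eta$ perpendicular to $n$ satisfies $h_{D_0}(\eta)\le\delta$, where $\delta=1/400$. By Eq. (2), $|\eta|\le18\delta$.

Lemma 4(a) shows that $T$ moves the points of $D_0$ by at most $8\delta<1/36$. Lemma 4(b) then gives

$$\tfrac23D_0\subset D(u)\subset2D_0 .$$

Moreover $n+un'=(1-\langle\mu,n\rangle)n-\eta$, and $1-\langle\mu,n\rangle\le|\eta|$. Therefore

$$h_{D(u)}(n+un')\le2\big(\tfrac14\cdot18\delta+\delta\big)<\tfrac1{30}.$$

So $u\in\mathcal T$ and $\ell(u)\ge\frac23\ell(u_0)$.

The set $D_0$ lies in a box with half-sides $\ell(u_0)$, $\min(b,b')$ and $1/4$. Its projection on $n^\perp$ thus has area $\lesssim\ell(u_0)\min(b,b')$. The permitted vectors $\eta$ form $\delta$ times the polar of this projection. By John's theorem they have area $\gtrsim1/(\ell(u_0)\min(b,b'))$, and the corresponding directions $\mu$ have at least this area. Multiply by $\ell(u)$ and integrate over $u_0$. ∎

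**Claim 3.** *The triples whose poses are represented by one pose $\sigma$ have measure $\lesssim\varepsilon^6$.*

*Proof.* Put $J=K_3\cap\sigma K_3'$. For any such triple, Lemma 1 and Eqs. (A1) and (C1) give

$$z+\tfrac12D(u)\subset J\subset I(\tau)\subset z+C\,D(u).$$

Thus $D(u)\subset J-J\subset2C\,D(u)$. Let $\alpha_1\ge\alpha_2\ge\alpha_3$ be the semi-axes of the John ellipsoid of $J-J$. They depend only on $\sigma$, and $\alpha_3\asymp1$. The triple is restricted in four ways.

- The weight $\ell(u)$ is $\lesssim\alpha_1$.
- The point $z$ lies in $J$, which has volume $\lesssim\alpha_1\alpha_2$.
- The point $z'$ lies within $\varepsilon$ of $\sigma^{-1}z$, a set of volume $\lesssim\varepsilon^3$.
- If $u_\sigma$ is the rotation of $\sigma$, then $u_\sigma u^{-1}$ moves the points of $J-J$ by at most $2\varepsilon$. In the axes of the ellipsoid, its rotation vector has components $\lesssim\varepsilon/\alpha_2$, $\varepsilon/\alpha_1$ and $\varepsilon/\alpha_1$. So $u$ lies in a set of measure $\lesssim\varepsilon^3/(\alpha_1^2\alpha_2)$.

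The product of the four bounds is $\lesssim\varepsilon^6$. ∎

By Claim 1, a representing list must account for all triples. Claims 2 and 3 give $N(\varepsilon)\gtrsim\varepsilon^{-6}(SW'+S'W)$, which completes the proof of Theorem 1.

### Contacts between two balls

*Proof of Theorem 3.* The poses under consideration have measure $\asymp R^2$ with respect to $du\,dt$. We show that one list member $\sigma=(u_\sigma,t_\sigma)$ serves a set of measure $\lesssim\gamma^{-6}R^{-3/2}$.

Fix such a pose $\tau$. Within $\sqrt R$ of the line of centers, the gap between the two spheres is at most 4. Every point of either ball is within 1 of a particle. Hence $\tau$ has $\gtrsim R$ contacts.

In the frame of the ligand, the ligand particles in these contacts lie in a cap of height $O(1)$ and radius $O(\sqrt R)$ about the pole $-Ru^{-1}t/|t|$. Each particle has $O(1)$ contacts. If $\sigma$ retains a fraction $\gamma$ of the contacts, then $\gtrsim\gamma R$ particles $y$ of this cap satisfy

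$$|\sigma y-\tau y|\le12. \tag{C2}$$

Let $\theta$ be the angle between $u$ and $u_\sigma$. The solutions of Eq. (C2) lie in a cylinder of radius $O(1/\theta)$. Such a cylinder contains $O(\sqrt R/\theta)$ particles of the cap. Hence $\theta\lesssim1/(\gamma\sqrt R)$, and $u$ is confined to a set of measure $\lesssim\gamma^{-3}R^{-3/2}$.

Now fix $u$. Let $t_1,t_2$ be two translations served by $\sigma$, and let $y_1,y_2$ be particles of the respective caps that satisfy Eq. (C2). Then $t_j=(u_\sigma-u)y_j+t_\sigma+O(1)$. The two poles are at most $|t_1-t_2|$ apart, so

$$|t_1-t_2|\lesssim1+\theta|y_1-y_2|\lesssim1+\theta\sqrt R+\theta|t_1-t_2| .$$

For $R\ge C/\gamma^2$ the last term can be absorbed on the left, giving $|t_1-t_2|\lesssim1/\gamma$. The translations thus occupy a volume $\lesssim\gamma^{-3}$. Multiplying the two bounds and dividing the total measure by the result proves the theorem. ∎
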